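# Cost Partitioning for Pseudo-Boolean Lower-Bound Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-Boolean lower-bound certificates establish plan optimality with an invariant over states and the costs spent to reach them. We ask whether certificates for the components of a cost partitioning can be merged into one certificate for the sum of their bounds. This is possible in polynomial time if they describe provably consistent heuristics. For arbitrary components, merged certificates of polynomial size always exist if and only if NP ⊆ P/poly and extended Frege is polynomially bounded. The reason is that an invariant can use the cost as memory. Under the non-uniform strong exponential time hypothesis, raising one action cost from 0 to 1, or adding an action without effects, can increase the size of the smallest certificate for optimal cost $B$ from $\operatorname{polylog}B$ to $B^{1-\varepsilon}$.

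We also show that, up to polynomial translations, cost partitioning adds exactly the ability to refer to operator counts. One explicit perturbation of the costs gives this ability to ordinary certificates. If the positive costs satisfy no short integer relation, no perturbation is needed, and lattice reduction merges arbitrary components in polynomial time.

## Introduction

Lower bounds on plan cost can be added. If the cost of every action is split among several copies of a task, then bounds for the copies sum to a bound for the original. This principle, *cost partitioning* (Katz and Domshlak 2010), underlies many of the strongest optimal planners. Much of its value comes from the fact that it does not matter how the individual bounds were obtained.

A planner that certifies its answers would like to treat proofs in the same way. Following work on certificates for unsolvability (Eriksson, Röger, and Helmert 2017) and optimality (Mugdan, Christen, and Eriksson 2023), Dold et al. (2025) introduced *lower-bound certificates*. These consist of a circuit describing an invariant over state-cost pairs, together with pseudo-Boolean proofs about it. Dold et al. generate them for A\* with pattern databases and $h^{\max}$, and they close by suggesting that the approach can deal with cost partitioning generically. Their framework has since been formalized in Isabelle (Traytel 2026), and Pereira et al. (2026) verify the consistency of domain-specific heuristics in Lean. We know of no work on how the size of a certificate depends on the cost function.

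We ask whether certificates can be added as their bounds can. The answer depends on a feature of the definition that the existing constructions do not exploit. They use the cost spent so far only as a budget: if their invariant holds at some cost, it holds at every higher cost. A general invariant can also read information about the path from the digits of the cost. The cost then acts as a *history variable* (Abadi and Lamport 1991), and adding two cost functions can erase what it records. We obtain three groups of results.

1. **Heuristics can be added.** Provably consistent heuristics, and all heuristic certificates in the sense of Dold et al., can be merged in polynomial time. Arbitrary certificates can be merged with pseudo-polynomial overhead (Theorem 1). The result must be allowed to read the bits of the cost, since the threshold interface of Dold et al. needs exponential size for additive pattern databases (Proposition 1).

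2. **Arbitrary certificates can be added only under a complexity collapse.** Merging with polynomial growth is always possible if and only if NP ⊆ P/poly and extended Frege is polynomially bounded (Theorem 2). Under the non-uniform strong exponential time hypothesis, the size of our merged invariant has essentially optimal dependence on the bounds (Corollary 1). If factoring Blum integers is hard for circuits, polynomial merging fails even for unit-cost tasks without preconditions or delete effects (Theorem 5).

3. **The missing information is the vector of operator counts.** Cost-partitioned certificates are polynomially equivalent to invariants over operator counts, and to ordinary certificates for one explicit perturbation of the costs (Theorem 3). If the positive costs have no short integer relation, the counts can be decoded from the total cost and merging takes polynomial time (Theorem 4). For solvable tasks, random costs with a sufficiently large polynomial number of bits almost always have this property.

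Several ingredients come from elsewhere. Bäckström and Jonsson (2012) use tasks that enumerate truth assignments to limit compact plan representations. Beyersdorff and Pich (2016) characterize lower bounds for a QBF proof system by a similar alternative between circuit and proof lower bounds, and Cook and Krajíček (2007) study the provability of NP ⊆ P/poly. Our decoder adapts the lattice attack on low-density subset sum (Lagarias and Odlyzko 1985; Frieze 1986), with rounding as in Babai (1986).

After the background, we devote one section to each group of results. Three technical lemmas are proved in the appendix.

## Background

### Planning Tasks and Certificates

A STRIPS task $\Pi=\langle V,A,I,G\rangle$ has variables $V$, actions $A$, initial state $I\subseteq V$ and goal $G\subseteq V$. If $\mathit{pre}(a)\subseteq s$, then action $a$ leads from state $s$ to $s[a]=(s\setminus\mathit{del}(a))\cup\mathit{add}(a)$. We keep the cost function $c:A\to\mathbb N_0$ separate from the task. Bounds $B$ are positive integers, and all numbers are written in binary.

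A *lower-bound certificate* for $(\Pi,c,B)$, or simply a *certificate*, consists of a circuit $\varphi(s,g)$ and proofs of

$$\varphi(I,0),\tag{1}$$

$$\varphi(s,g)\wedge \mathit{pre}(a)\subseteq s\wedge g+c(a)<B\ \to\ \varphi(s[a],g+c(a))\quad\text{for each }a\in A,\tag{2}$$

$$\varphi(s,g)\wedge G\subseteq s\ \to\ g\ge B.\tag{3}$$

These are the *initial state*, *inductivity* and *goal lemmas*. Together they exclude plans of cost below $B$. The *size* of a certificate is its length in bits, including the description of $(\Pi,c,B)$.

We write $\varphi^+(s,g)$ for $g\ge B\vee\varphi(s,g)$, where $g$ may have any number of bits. This circuit satisfies (1)–(3), and it satisfies (2) without the condition $g+c(a)<B$.

### Reasoning with Circuits

Dold et al. use gates that evaluate pseudo-Boolean (PB) constraints, and their proofs are in cutting planes with reification (CPR). We admit redundance-based strengthening with the empty substitution, which is the form they use. It is more convenient for us to work with Boolean circuits and extended Frege (EF), where extension variables name the gates.

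**Lemma 1.** *Certificates in the format of Dold et al. can be translated in polynomial time to and from Boolean circuits with EF proofs of (1)–(3). A PB circuit of $Z$ bits becomes an equivalent Boolean circuit with $O(Z)$ gates.*

We use standard properties of EF (Cook 1975; Krajíček 1995). In polynomial time, one can substitute circuits for the variables of a proof, evaluate circuits on constants, replace equals by equals, and prove the laws of binary addition, multiplication, comparison and division with remainder. When we *derive* a statement, we construct an EF proof from such steps and the following lemma.

**Lemma 2.** *Given a circuit $P(z,j)$, one can construct in polynomial time a circuit $J=J(z,l,r)$ and an EF proof of*

$$l\le r\wedge P(z,l)\wedge\neg P(z,r)\ \to\ l\le J<r\wedge P(z,J)\wedge\neg P(z,J+1).$$

Substituting $J$ for $j$ therefore turns a proof of $l\le j<r\wedge P(z,j)\to P(z,j+1)$ into a proof of $l\le r\wedge P(z,l)\to P(z,r)$. We call this *induction*. It takes polynomial time even over an exponentially long range.

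EF is *polynomially bounded* if all tautologies have EF proofs of polynomial size. This would imply NP = coNP.

## Partitioned Certificates

The direct way to certify a cost partitioning is to list a certificate for each component. We use a common denominator $D$ to allow fractional costs.

**Definition 1.** A *partitioned certificate* for $(\Pi,c,B)$ consists of an integer $D\ge1$ and certificates for $(\Pi,c_1,B_1),\dots,(\Pi,c_k,B_k)$ such that

$$\sum_i c_i(a)\le D\,c(a)\ \text{ for all }a\in A,\qquad \sum_i B_i>D(B-1).$$

To *merge* it is to produce a certificate for $(\Pi,c,B)$.

Partitioned certificates are sound, because every plan $\pi$ has integer cost and satisfies $D\,c(\pi)\ge\sum_i c_i(\pi)>D(B-1)$.

### Merging Consistent Heuristics

It is well known that cost partitioning preserves consistency. To use this fact, we need to extract heuristics from certificates.

**Definition 2.** A *consistency certificate* for $(\Pi,c,B)$ is a circuit $h$ from states to $\{0,\dots,B\}$ with proofs of

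- $h(I)=B$,
- $G\subseteq s\to h(s)=0$, and
- $\mathit{pre}(a)\subseteq s\to h(s)\le c(a)+h(s[a])$ for each action $a$.

Let $\Pi^\circ$ be $\Pi$ with an added *no-op*, an action of cost 1 without preconditions or effects.

**Lemma 3.** *A consistency certificate for $(\Pi,c,B)$ yields certificates for $(\Pi,c,B)$ and $(\Pi^\circ,c,B)$ in polynomial time.*

*Proof.* Use the invariant $g+h(s)\ge B$. The three properties of $h$ give (1), (3) and (2). The no-op only increases $g$. ∎

A *threshold certificate* is a certificate whose circuit reads $g$ only through tests $g\ge t$ for constants $t\le B$. The A\* certificates of Dold et al. have this form. Their heuristic certificates have it by definition: a heuristic certificate for state $s$ with bound $h(s)$ is a threshold certificate for the task started in $s$.

**Lemma 4.** *A consistency certificate for $(\Pi,c,B)$ can be constructed*

1. *from a threshold certificate for $(\Pi,c,B)$, in polynomial time;*
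2. *from any certificate for $(\Pi,c,B)$ of size $S$, in time $\operatorname{poly}(S,B)$ and with $B\cdot\operatorname{poly}(S)$ gates in $h$;*
3. *from any certificate for $(\Pi^\circ,c,B)$, in polynomial time.*

*Proof.* It suffices to construct a circuit $\gamma(s)\in\{0,\dots,B\}$ and derive

$$\text{(a) }\ \varphi^+(s,\gamma(s)),\qquad\text{(b) }\ \varphi^+(s,g)\to\gamma(s)\le g.$$

Indeed, (1) and (b) give $\gamma(I)=0$, while (a) and (3) give $\gamma(s)=B$ in goal states. For applicable $a$, statements (a), (2) and (b) give $\gamma(s[a])\le\gamma(s)+c(a)$. So $h=B-\gamma$ is as required.

In case 1, let $T$ consist of $0$, $B$ and the thresholds. In case 2, let $T=\{0,\dots,B\}$. Using $|T|$ copies of $\varphi^+$, compute $\gamma(s)$ as the least $t\in T$ with $\varphi^+(s,t)$. Since $\varphi^+(s,B)$ holds, a case distinction over $T$ gives (a). For (b), distinguish cases by the largest $t\in T$ with $t\le g$. In each case $\varphi^+(s,g)$ implies $\varphi^+(s,t)$, so $\gamma(s)\le t\le g$.

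In case 3, inductivity for the no-op gives $\varphi^+(s,g)\to\varphi^+(s,g+1)$. By induction, $\varphi^+$ is monotone in $g$. Let $\gamma(s)=0$ if $\varphi^+(s,0)$. Otherwise, apply Lemma 2 to $\neg\varphi^+(s,\cdot)$ between $0$ and $B$, and let $\gamma(s)=J+1$. This gives (a), and (b) follows from monotonicity and $\neg\varphi^+(s,J)$. ∎

**Theorem 1.** *A partitioned certificate of size $S$ can be merged in time $\operatorname{poly}(S,\sum_iB_i)$, with an invariant of $(\sum_iB_i)\cdot\operatorname{poly}(S)$ gates. If every component is given as a consistency certificate or a threshold certificate, time $\operatorname{poly}(S)$ suffices.*

*Proof.* Obtain consistency certificates $h_i$ from Lemma 4 and set

$$h(s)=\min\Big\{B,\ \Big\lceil \frac1D\sum_i h_i(s)\Big\rceil\Big\}.$$

From $\sum_iB_i>D(B-1)$ we get $h(I)=B$, and $h$ is zero in goal states. Adding the consistency inequalities for an applicable action gives $\sum_ih_i(s)\le Dc(a)+\sum_ih_i(s[a])$. As $c(a)$ is a non-negative integer, this implies $h(s)\le c(a)+h(s[a])$. Now apply Lemma 3. ∎

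### Thresholds Are Not Enough

The merged invariant does arithmetic on the bits of $g$, which the heuristic certificates of Dold et al. may not do. This cannot be avoided.

**Proposition 1.** *There are tasks with $n$ variables and $n$ actions that have polynomial-size partitioned certificates for their optimal cost, with threshold certificates as components, while every threshold certificate for that cost uses at least $2^n-2$ thresholds.*

*Proof.* For $0\le j<n$, action $a_j$ has no precondition, adds $v_j$ and costs $2^j$. Let $I=\emptyset$, $G=V$ and $B=2^n-1$. Component $j$ receives the cost of $a_j$ and has bound $2^j$ and invariant $v_j\notin s\vee g\ge2^j$.

Let $\varphi$ belong to any certificate for bound $B$. For $0<t<B$, let $s_t$ be the state given by the binary digits of $t$. It is reachable at cost $t$, so $\varphi(s_t,t)$ holds. The goal is reachable from $s_t$ at cost $B-t$, so $\varphi(s_t,t-1)$ does not hold. Hence $t$ must be a threshold. ∎

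On these tasks, the sum of the single-variable pattern databases is a perfect heuristic.

## Limits of Merging

We now show that the factor $\sum_iB_i$ in Theorem 1 is needed, under standard assumptions.

### Encoding Rule Systems

A *rule system* has a bit vector $z$ as its state, an initial value, and a partial assignment as its goal. Each rule has a guard circuit, an update circuit and a cost. Certificates are defined by (1)–(3), with guards and updates in place of preconditions and effects.

**Lemma 5.** *A rule system can be compiled in polynomial time into a STRIPS task with the same plan costs. The task has one action per rule that carries the rule's cost, all other actions cost 0, and nothing else depends on the costs.*

*Certificates for the system translate to the task in polynomial time. Conversely, a certificate for the task with invariant $\varphi$ translates in polynomial time to one for the system with invariant $\varphi(\mathrm{enc}(z),g)$, where each bit of $\mathrm{enc}(z)$ is a literal or a constant.*

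### Storing a Witness in the Cost

Let $F(x,y)$ be a circuit, where $y$ is a number of $n\ge1$ bits. Put $N=2^n$ and $B=N+1$, and let $F(x,y)$ be false for $y\ge N$. Our system has states $(p,x,y)$, with a phase $p$ and a counter $y$ of $n+1$ bits. It starts in $(1,0,0)$, and its goal is $y=B$.

| Rule | Guard | Update | Cost $c$ | Cost $c'$ |
|---|---|---|---|---|
| flip$_i$ | $p=1$ | negate $x_i$ | 0 | 0 |
| tick | $p=1,\ y<B$ | $y:=y+1$ | 1 | 1 |
| commit | $p=1,\ F(x,y)$ | $p:=2$ | 0 | 0 |
| tock | $p=2,\ y<N$ | $y:=y+1$ | **0** | **1** |
| reset | $p=2,\ y=N$ | $p:=3,\ y:=0$ | 0 | 0 |
| skip | $p=3,\ y<B,\ \neg F(x,y)$ | $y:=y+1$ | 0 | 0 |

Let $\Pi_F$ be the compiled task. Applying tick $B$ times is a plan of cost $B$. The alternative is to commit to an $x$ that has a witness, erase the witness, and then try to count to $B$ for free without meeting a witness. Under $c$, the cost still records the erased witness. Under $c'$, phase 3 always begins at cost $N$.

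**Lemma 6.** *A certificate for $(\Pi_F,c,B)$ can be constructed in time polynomial in the size of $F$. In particular, the optimal cost is $B$ under both $c$ and $c'$.*

*Proof.* By Lemma 5 it suffices to consider the rule system. We use the invariant

$$(p=1\wedge g=y)\ \vee\ (p=2\wedge F(x,g)\wedge y\le N)\ \vee\ (p=3\wedge F(x,g)\wedge y\le g).$$

It holds initially, and flip$_i$ and tick preserve the first disjunct. For commit, $g=y$ and $F(x,y)$ give $F(x,g)$ and $y<N$. The remaining rules change neither $x$ nor $g$. Rule tock preserves $y\le N$, and reset establishes $y\le g$. For skip, $F(x,g)$ and $\neg F(x,y)$ give $y\ne g$, so $y+1\le g$.

For the goal lemma, $F(x,g)$ implies $g<N$. Thus $y=B$ is possible only in the first disjunct, where $g=B$. ∎

Once the witness is lost, a certificate must be able to find one.

**Lemma 7.** *From a certificate for $(\Pi_F,c',B)$ one can construct in polynomial time a circuit $W$ and an EF proof of $F(x,y)\to F(x,W(x))$. Moreover, a certificate of size $Z$ for $(\Pi_F,c',B)$ or $(\Pi_F^\circ,c,B)$ yields a circuit of size $O(Z)$ that decides $\exists y\,F(x,y)$.*

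*Proof.* Use Lemma 5 to obtain a certificate for the rule system under $c'$, with invariant $\varphi(p,x,y;g)$. Starting from (1), we apply inductivity for flip$_i$ to each bit of $x$ in turn, with a case distinction on that bit. This derives (a) $\varphi^+(1,x,0;0)$. Induction with tick extends (a) to (b) $y\le N\to\varphi^+(1,x,y;y)$.

Assume $F(x,y)$. From (b) and commit we get $\varphi^+(2,x,y;y)$. Since tock costs 1, it gives $\varphi^+(2,x,j;j)\to\varphi^+(2,x,j+1;j+1)$ for $j<N$. Induction yields $\varphi^+(2,x,N;N)$. Applying reset, we have derived

$$\text{(c) }\ F(x,y)\to\varphi^+(3,x,0;N).$$

As $N<B$, the goal lemma gives $\neg\varphi^+(3,x,B;N)$. Apply Lemma 2 to $\varphi^+(3,x,\cdot\,;N)$ between $0$ and $B$, and call the resulting circuit $W(x)$. Under the assumption $\varphi^+(3,x,0;N)$, we obtain

$$W(x)<B,\qquad\varphi^+(3,x,W(x);N),\qquad\neg\varphi^+(3,x,W(x)+1;N).$$

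This contradicts inductivity for skip unless $F(x,W(x))$ holds. Together with (c), this proves the first claim.

For the second claim, consider the state $\mathrm{enc}(3,x,0)$ in either of the two tasks. If $x$ has a witness, this state is reachable at cost exactly $N$, using no-ops in the case of $\Pi_F^\circ$. If $x$ has no witness, the goal is reachable from it at cost 0. So the invariant holds for this state and cost $N$ exactly when $x$ has a witness. The size bound follows from Lemma 1. ∎

These two lemmas give an exact characterization.

**Theorem 2.** *The following statements are equivalent, where each polynomial is independent of the task, the costs and the bound.*

1. *Whenever $(\Pi,c,B)$ has a partitioned certificate of size $S$, it has a certificate of size $\operatorname{poly}(S)$.*
2. *Raising the cost of one action from 0 to 1 increases the minimum certificate size for the same bound at most polynomially.*
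3. *Adding a no-op increases the minimum certificate size for the same bound at most polynomially.*
4. *Whenever $(\Pi,c,B)$ has a certificate of size $S$, it has a consistency certificate of size $\operatorname{poly}(S)$.*
5. *NP ⊆ P/poly and EF is polynomially bounded.*

*Proof.* Statements 3 and 4 are equivalent by Lemmas 3 and 4. Statement 4 implies 1 by Theorem 1. Statement 1 implies 2, because a certificate for the lower costs is a partitioned certificate for the higher costs with $k=D=1$.

Assume 2. By Lemma 6, every $(\Pi_F,c',B)$ has a certificate of size polynomial in $F$. If $F(x,y)$ says that $y$ satisfies the formula encoded by $x$, Lemma 7 gives polynomial-size circuits for SAT. Next, let $\tau(y)$ be a tautology, and take $F=\neg\tau$ with empty $x$. Lemma 7 gives a polynomial-size proof of $\neg\tau(y)\to\neg\tau(W)$, where $W$ has no inputs. Evaluation proves $\tau(W)$, and $\tau(y)$ follows. This establishes 5.

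Finally, assume 5 and consider a certificate with invariant $\varphi$. Given $\varphi^+$, $s$ and $t$, it is an NP question whether some $g\le t$ satisfies $\varphi^+(s,g)$. Binary search therefore gives a polynomial-size circuit for $\gamma(s)=\min\{g\mid\varphi^+(s,g)\}$. Statements (a) and (b) from the proof of Lemma 4 are tautologies, so they have polynomial-size proofs. This establishes 4. ∎

In particular, statements 1–4 are all false if NP ≠ coNP. Refuting any of them unconditionally would prove that NP ⊄ P/poly or that EF needs superpolynomial proofs.

For a quantitative bound we use the non-uniform version of the strong exponential time hypothesis (SETH; Impagliazzo and Paturi 2001). It states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $n$ variables has no circuits of size $O(2^{(1-\varepsilon)n})$.

**Corollary 1.** *Assume non-uniform SETH. For every $\varepsilon\in(0,1)$ there is an infinite family of tasks with costs in $\{0,1\}$ whose optimal cost $B$ has a certificate of size $\operatorname{polylog}B$, with the following property. After raising the cost of one particular action from 0 to 1, or after adding a no-op, the optimal cost is still $B$, but every certificate for it has size at least $B^{1-\varepsilon}$.*

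*Proof.* Choose $k$ for $\varepsilon$. Let $x$ have one bit for each clause of at most $k$ literals over $n$ variables, and let $F(x,y)$ say that $y$ satisfies the selected clauses. Lemma 6 gives certificates of size $\operatorname{poly}(n)$ for $B=2^n+1$. Suppose that for all large $n$, one of the two modified tasks had a certificate smaller than $B^{1-\varepsilon}$. Then Lemma 7 would give circuits of size $O(2^{(1-\varepsilon)n})$ for $k$-SAT. ∎

Under this hypothesis, the factor $\sum_iB_i$ in the gate count of Theorem 1 cannot be replaced by any smaller power of it.

## Counting Certificates

We next determine what partitioned certificates can express. Let $a_1,\dots,a_m$ be the actions of positive cost, and view $c$ as the vector of their costs. Let $e_a$ be the $j$th unit vector if $a=a_j$, and the zero vector if $c(a)=0$. As in operator-counting heuristics (Pommerening et al. 2014), a vector $u$ records how often each action is used.

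**Definition 3.** A *counting certificate* for $(\Pi,c,B)$ is a circuit $\psi(s,u)$, where $u\in\{0,\dots,B\}^m$, with proofs of

- $\psi(I,0)$,
- $\psi(s,u)\wedge\mathit{pre}(a)\subseteq s\wedge c\cdot(u+e_a)<B\to\psi(s[a],u+e_a)$ for each action $a$, and
- $\psi(s,u)\wedge G\subseteq s\to c\cdot u\ge B$.

A counting certificate becomes an ordinary one whenever the counts can provably be recovered from the cost.

**Lemma 8.** *Let $\tilde c$ have the same zero-cost actions as $c$. Suppose we are given a bound $\tilde B$, a circuit $\mathrm{dec}$, and EF proofs that for all $u\in\{0,\dots,B\}^m$,*

$$\text{(a) }\ \tilde c\cdot u<\tilde B\to c\cdot u<B,\qquad\text{(b) }\ c\cdot u<B\to\mathrm{dec}(\tilde c\cdot u)=u.$$

*Then a counting certificate for $(\Pi,c,B)$ yields a certificate for $(\Pi,\tilde c,\tilde B)$ in polynomial time.*

*Proof.* Let $\varphi(s,g)$ say that $u=\mathrm{dec}(g)$ is a non-negative integer vector with $\tilde c\cdot u=g$, $c\cdot u<B$ and $\psi(s,u)$. The initial state lemma follows from (b) for $u=0$. By the goal lemma for $\psi$, no goal state satisfies $\varphi$.

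For inductivity, assume $\varphi(s,g)$, let $a$ be applicable with $g+\tilde c(a)<\tilde B$, and put $u'=u+e_a$. The entries of $u'$ are at most $B$, and $\tilde c\cdot u'=g+\tilde c(a)$. From (a) we get $c\cdot u'<B$. Then (b) gives $\mathrm{dec}(g+\tilde c(a))=u'$, and inductivity for $\psi$ gives $\psi(s[a],u')$. ∎

### Perturbing the Costs

A lexicographic perturbation writes the counts into the low digits of the cost. Let $M$ be the least power of two above $B$, and define

$$\hat c(a_j)=M^m c(a_j)-M^{j-1},\qquad \hat B=M^m(B-1)+1.$$

Actions of cost 0 keep their cost. Up to scaling by $M^m$, each cost changes by less than $1/B$.

**Theorem 3.** *The following can be translated into each other in polynomial time:*

1. *partitioned certificates for $(\Pi,c,B)$;*
2. *counting certificates for $(\Pi,c,B)$;*
3. *certificates for $(\Pi,\hat c,\hat B)$.*

*Proof.* From 1 to 2, let $\psi(s,u)=\bigwedge_i\varphi_i^+(s,c_i\cdot u)$. Each $c_i$ vanishes where $c$ does, so $c_i\cdot(u+e_a)=c_i\cdot u+c_i(a)$ for every action. The initial state and inductivity lemmas thus follow by substitution. In a goal state we get $c_i\cdot u\ge B_i$ for all $i$. Summing gives $D\,c\cdot u>D(B-1)$, and hence $c\cdot u\ge B$.

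From 2 to 3, let $w(u)=\sum_ju_jM^{j-1}$. For $u\in\{0,\dots,B\}^m$ we have

$$0\le w(u)\le M^m-1,\qquad \hat c\cdot u=M^m(c\cdot u)-w(u).$$

So $c\cdot u\ge B$ implies $\hat c\cdot u\ge\hat B$. Moreover, the entries of $u$ are the base-$M$ digits of $(-\hat c\cdot u)\bmod M^m$. These are the two hypotheses of Lemma 8.

Finally, a certificate of kind 3 is already of kind 1, with $k=1$ and $D=M^m$. ∎

A planner can therefore certify any cost partitioning in the sense of Definition 1 with one ordinary certificate. The only additional trusted step is the computation of $\hat c$ and $\hat B$, which do not depend on the partitioning.

### Merging under Generic Costs

The hard cost function $c'$ gives tick and tock equal costs. We now show that merging is easy whenever there are no coincidences of this kind, even if the costs have no recognizable digit structure.

We need two facts about a lattice $\Lambda$ of rank $r$, with dual $\Lambda^*$ and Euclidean successive minima $\lambda_i$. First, $\lambda_1(\Lambda)\lambda_r(\Lambda^*)\le r$ (Banaszczyk 1993). Second, the LLL algorithm transforms a rational basis of $\Lambda$ in polynomial time into a basis whose vectors have length at most $2^{(r-1)/2}\lambda_r(\Lambda)$ (Lenstra, Lenstra, and Lovász 1982).

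**Theorem 4.** *Let there be $m\ge1$ actions of positive cost, and let $L=\lceil B/\min_jc(a_j)\rceil$. Suppose that no nonzero $z\in\mathbb Z^m$ with $\|z\|_\infty\le4^mL$ satisfies $c\cdot z=0$. Then every partitioned certificate for $(\Pi,c,B)$ can be merged in polynomial time.*

*Proof.* By Theorem 3 and Lemma 8 with $\tilde c=c$ and $\tilde B=B$, it suffices to construct a decoder. For $m=1$, division does this, so assume $m\ge2$.

Let $\Lambda=\mathbb Z^m\cap c^\perp$. It has rank $r=m-1$, and $\lambda_1(\Lambda)>4^mL$. Let $P$ be the orthogonal projection onto $c^\perp$. For $z\in c^\perp$ we have $z\cdot Pq=z\cdot q$. Hence $\Lambda$ is the dual of the lattice $P\mathbb Z^m$, which means $\Lambda^*=P\mathbb Z^m$.

Extend $c/\gcd(c)$ to a basis of $\mathbb Z^m$ and project the other $r$ vectors to obtain a basis of $\Lambda^*$. Run LLL on it, keeping track of integer preimages. This gives linearly independent $d_1,\dots,d_r\in c^\perp$, integer vectors $q_i$ and rationals $\theta_i$ with

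$$q_i=\theta_ic+d_i,\qquad \|d_i\|_2<\frac{2^{m/2}m}{4^mL}.\tag{4}$$

Since $m\le2^{m-1}$, it follows that

$$L\|d_i\|_1\le L\sqrt m\,\|d_i\|_2<(m/2^m)^{3/2}<\tfrac12.\tag{5}$$

Now let $u$ be a count vector with $g=c\cdot u<B$. Its entries are below $L$, so (4) and (5) give

$$|q_i\cdot u-\theta_ig|=|d_i\cdot u|<\tfrac12.$$

Thus $q_i\cdot u$ is the integer $\lfloor\theta_ig\rceil$ nearest to $\theta_ig$. The matrix $Q$ with rows $q_1,\dots,q_r,c$ is invertible, and we set

$$\mathrm{dec}(g)=Q^{-1}\big(\lfloor\theta_1g\rceil,\dots,\lfloor\theta_rg\rceil,g\big)^{\mathsf T}.$$

The EF proof of $\mathrm{dec}(c\cdot u)=u$ involves no lattice theory. After clearing denominators, $q_i=\theta_ic+d_i$, $L\|d_i\|_1<\frac12$ and $Q^{-1}Q=\mathrm{Id}$ are statements about constants of polynomial length, which we prove by evaluation. The remaining steps are linear arithmetic in $u$ and division with remainder. ∎

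**Corollary 2.** *Let $\Pi$ be solvable, with $n$ variables and $m\ge1$ actions. Draw the costs independently and uniformly from $\{K,\dots,2K-1\}$, where $K\ge2^{m(2m+n+4)}$. With probability at least $1-2^{-m}$, the algorithm of Theorem 4 merges all partitioned certificates for $\Pi$ and these costs.*

*Proof.* Some plan has fewer than $2^n$ steps. Every valid bound is therefore below $2^{n+1}K$, and $L\le2^{n+1}$. There are at most $2^{m(2m+n+3)}$ integer vectors with $\|z\|_\infty\le4^m2^{n+1}$. Each nonzero one satisfies $c\cdot z=0$ with probability at most $1/K$. A union bound completes the proof. ∎

The connection to subset sum is inherent. By the next result, a polynomial-time merging algorithm for a class of cost vectors solves subset sum for those vectors in polynomial time.

**Proposition 2.** *From positive integers $c=(c_1,\dots,c_m)$ one can construct in polynomial time a task with exactly these positive action costs and a partitioned certificate for it. Every certificate for the same task and bound yields, in polynomial time, a circuit recognizing the subset sums of $c$.*

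*Proof.* Use a rule system with states $(p,y,t)$, where $y\in\{0,1\}^m$. It starts in $(1,0,0)$, its goal is $p=3$, and the bound is $B=1+\sum_jc_j$. It has the following rules.

- In phase 1, a bit $y_j=0$ can be set to 1 at cost $c_j$.
- In phase 1, we can move to $(2,0,c\cdot y)$ for free.
- In phase 2, if $c\cdot y\ne t$, we can increment $y$ as a binary number for free, moving to phase 3 on overflow.

Comparing bit vectors as binary numbers, we use the counting invariant

$$(p=1\wedge u=y)\ \vee\ (p=2\wedge u\in\{0,1\}^m\wedge c\cdot u=t\wedge y\le u).$$

It holds initially, excludes the goal and is preserved by the first two kinds of rules. The guard of the last rule gives $y\ne u$, so there is no overflow and $y+1\le u$. The proof of Lemma 5 carries this counting certificate over to STRIPS, and Theorem 3 turns it into a partitioned certificate.

Let $t<B$. If $t$ is a subset sum, then $(2,0,t)$ is reachable at cost $t$. Otherwise the goal is reachable from it for free. So every certificate accepts this state with cost $t$ exactly when $t$ is a subset sum. ∎

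### Merging under Unit Costs

The tasks $\Pi_F$ have exponentially long plans. Under a different assumption, merging also fails for tasks with short plans, because fractional component costs can record a great deal even when $B$ is small.

An *interpolant* for an unsatisfiable CNF $\alpha(x,y)\wedge\beta(x,z)$ is a circuit in $x$ that is true whenever $\alpha(x,\cdot)$ is satisfiable and false whenever $\beta(x,\cdot)$ is. EF has *feasible interpolation* if there always is an interpolant of size polynomial in the formula and its shortest EF refutation. This would allow polynomial-size circuits to break RSA (Krajíček and Pudlák 1998) and to factor Blum integers (Bonet, Pitassi, and Raz 2000).

**Theorem 5.** *Unless EF has feasible interpolation, statement 1 of Theorem 2 fails even for unit-cost tasks without preconditions or delete effects, with $B$ equal to the optimal cost.*

*Proof.* Take an EF refutation of $\alpha(x,y)\wedge\beta(x,z)$. Consider the CNF consisting of $\alpha(x,y)$, $\beta(x',z)$ and the linking clauses $x_i\vee\neg x_i'$ and $\neg x_i\vee x'_i$. Let it have $n$ variables.

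The task has one fact per variable and one per clause. All facts are initially false, and all are goals. For each literal, an action adds the fact of its variable and the facts of all clauses containing the literal. One more action $a_*$ adds all clause facts. There is a plan of cost $B=n+1$.

Let $\psi(s,u)$ say that every fact in $s$ is added by some action with a positive count. The initial state and inductivity lemmas are immediate. For the goal lemma, suppose that $s$ is a goal state and $\sum_au_a\le n$. Each variable $v$ has $u_v+u_{\neg v}\ge1$. Summing shows that all these inequalities are equalities and that $u_{a_*}=0$. Hence the assignment $v\mapsto u_v$ satisfies every clause, and the given refutation derives a contradiction. By Theorem 3, the task has a partitioned certificate of polynomial size.

Now let $\varphi$ belong to any certificate for bound $B$, and let $n_0$ be the number of variables in $x$ and $y$. Let $s_x$ contain the facts of these variables, of all clauses of $\alpha$, and of those linking clauses whose literal over $x$ is true.

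If $\alpha(x,y)$ holds, the literal actions of this assignment reach exactly $s_x$ at cost $n_0$, so $\varphi(s_x,n_0)$ is true. If $\beta(x,z)$ holds, the literal actions for $x'=x$ and $z$ lead from $s_x$ to the goal at cost $n-n_0$, so $\varphi(s_x,n_0)$ is false. Thus $x\mapsto\varphi(s_x,n_0)$ is an interpolant, and merging with polynomial growth would give feasible interpolation. ∎

## Conclusion

We showed that lower-bound certificates support cost partitioning generically for provably consistent heuristics, provided that heuristic certificates may read the bits of the cost. For arbitrary certificates, closure with polynomial growth holds exactly if NP ⊆ P/poly and EF is polynomially bounded. The same condition decides whether certificates tolerate a unit increase in one cost or the addition of a no-op. The gap is closed by access to operator counts, which a fixed perturbation provides and which costs without short integer relations provide by themselves.

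Our hard tasks are artificial, and we have neither optimized nor implemented the polynomial translations. It remains open whether practical cost partitioning algorithms can be logged with the constant-factor overhead that Dold et al. obtain for pattern databases.

## Appendix

### Proofs for Reasoning with Circuits

*Proof of Lemma 1.* Consider a reification $r\Leftrightarrow\sum_ia_i\ell_i\ge A$. Choose the least $K$ with $2^K>A+\sum_ia_i$. Add the numbers $a_i\ell_i$ and the constant $2^K-A$ column by column, obtaining output bits $o_j$. The constraint holds exactly if some $o_j$ with $j\ge K$ is true. Each full adder reduces the number of remaining bits by one, and each column needs at most one half adder. The circuit therefore has linear size.

To pass from CPR to EF, substitute such circuits for the reified variables. Their defining constraints become derivable arithmetic statements. EF simulates cutting planes steps (Cook, Coullard, and Turán 1987). A reverse unit propagation (RUP) step expands into at most one propagation per variable, and strengthening with the empty substitution is a proof by contradiction. To obtain (2) for action $a$, set its selector $r_a$ to 1 and all other selectors to 0, and substitute $s[a]$ and $g+c(a)$ for the primed inputs. The premises of (2) then imply the transition constraints.

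For the converse, convert the EF proofs to extended resolution. Boolean gates and extension steps are reifications, and resolution steps follow by RUP. It remains to connect the PB constraints of the task encoding with their adder circuits, which we do as in Gocht et al. (2022). Each adder equation $b_1+b_2+b_3=2\,\mathit{carry}+\mathit{sum}$ has a derivation of constant size. A weighted sum of these equations gives

$$\sum_ia_i\ell_i+2^K-A=\sum_j2^jo_j.$$

After combining this with the two directions of the reification, RUP derives $r\to\bigvee_{j\ge K}o_j$ and $o_j\to r$ for $j\ge K$, respectively. Reified equations are treated as two inequalities.

The transition constraints now imply that some action $a$ is applicable and that the primed inputs equal $s[a]$ and $g+c(a)<B$. A case distinction over the actions turns (2) into the inductivity lemma of Dold et al. The other two lemmas follow directly from (1) and (3). ∎

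*Proof of Lemma 2.* Let the numbers have $n$ bits, and start with $(l_0,r_0)=(l,r)$. In round $i$, compute $\mu=\lfloor(l_i+r_i)/2\rfloor$. Continue with $(\mu,r_i)$ if $P(z,\mu)$ holds, and with $(l_i,\mu)$ otherwise. Under the premises of the lemma, we prove for $i=0,\dots,n$ in turn that

$$l\le l_i<r_i\le r,\qquad P(z,l_i),\qquad\neg P(z,r_i),\qquad r_i-l_i\le2^{n-i}.$$

Each round needs one case distinction and a constant number of arithmetic steps. Take $J=l_n$. ∎

### Proof for Encoding Rule Systems

*Proof of Lemma 5.* The memory consists of $z$ and scratch bits. Write each rule as a straight-line program that evaluates its guard and update into scratch bits, asserts the guard, copies the result to $z$, and clears the scratch bits. Each instruction reads at most two bits, and each scratch bit is written before it is read.

The task has variables $b^0,b^1$ for each memory bit $b$, and a variable for each program location, including a shared location *idle*. For each rule, a start action with the rule's cost moves from *idle* to its first instruction. Each instruction becomes at most four actions of cost 0, one for each combination of values read. We omit combinations that violate an assertion. The last instruction returns to *idle*.

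Let $\mathrm{enc}(z)$ be the idle state with memory $z$ and cleared scratch bits. The initial state encodes the initial value, and the goal requires *idle* and the goal bits of the system. Plans consist of complete executions of rules, so plan costs agree.

Call a state *well-formed* if it contains exactly one location and exactly one of $b^0,b^1$ for each $b$. For location $p$ and memory $\mu$, let $\mathrm{run}_p(\mu)$ be the value of $z$ after the remaining instructions, and let $\mathrm{ok}_p(\mu)$ say that no remaining assertion fails. No instructions remain at *idle*. Given an invariant $\varphi$ for the system, we use the invariant

$$\text{well-formed}\ \wedge\ \big(\mathrm{ok}_p(\mu)\to\varphi(\mathrm{run}_p(\mu),g)\big).$$

On well-formed idle states it equals $\varphi(z,g)$, which gives the initial state and goal lemmas. All actions preserve well-formedness. Unfolding one instruction shows that its actions leave $\mathrm{ok}$, $\mathrm{run}$ and $g$ unchanged. After a start action, $\mathrm{ok}$ is the guard and $\mathrm{run}$ is the update of the rule, so inductivity follows from that of the system. The same argument applies to counting certificates, with $u$ in place of $g$.

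Conversely, let $\varphi$ belong to a certificate for the task. Assume $\varphi(\mathrm{enc}(z),g)$ and the guard of a rule whose cost keeps the total below $B$. Apply inductivity for the start action and then for each instruction in turn, distinguishing at most four cases each time. This derives $\varphi$ for the encoded successor and the new cost. The initial state and goal lemmas follow by substitution. ∎
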